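# A lower bound for majorize-minimize change-point computation in sparse graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majorize-minimize (MM) algorithm of Atchadé and Bybee locates a change-point in a Gaussian graphical model by alternating penalized fits with a scan over time. We ask how small a change it can locate from an arbitrary starting point. We consider $p$ nodes, at most $s\approx p^{2-\beta}$ non-zero off-diagonal entries with $0<\beta<1$, and a polynomial sample size $T\ge s\log^8p$. For each $K<16$ we construct a model whose squared Frobenius jump is at least $Ks\log(p^2/s)/T$ and on which every deterministic, bounded elastic net tuning fails: for some location of the change, with probability arbitrarily close to one, the algorithm has a strict fixed point at distance of order $T$ from it. For precision matrices near the identity and jumps of size at most one, the constant $16$ is best possible. Above it, on a sufficiently narrow central search domain, one lasso iteration is consistent from every start. The obstruction is algorithmic: when $T\ge p^2$, the unpenalized grid search is consistent on our example, and for polynomially smaller jumps.

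## 1. Introduction

A Gaussian graphical model with a change-point describes a network whose edges change abruptly at an unknown time. The penalized likelihood estimate of that time is costly, because every candidate requires two graphical lasso fits. Atchadé and Bybee [1] proposed a cheaper MM algorithm. It fits the two networks at the current candidate, and then moves to the time that best separates the data given those fits. Their main theorem gives conditions under which the iterates approach the true change-point from any initial time. If $d$ is the Frobenius distance between the two precision matrices, these conditions include $Td^2\gtrsim s^2\log(pT)$, and they prescribe one choice of regularization. It is natural to ask how much a better analysis or a better tuning could achieve.

Later work gives sufficient conditions for other procedures. Kaul et al. [5] obtain sharp localization rates for a plug-in scan based on neighborhood regressions. For changes away from the boundary, the method of Bai and Safikhani [2] asks for $Td^2\gg s\log(pT)$, and that of Li, Wang and Rinaldo [7] asks for $Td^2\gg p^2\log(pT)$ without sparsity. Lower bounds such as those of [11] are information-theoretic, so they cannot separate an algorithm from the estimator that it is meant to compute.

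Two works are closer to ours. Qian et al. [9] show that overfitting can displace the *global* minimizer of an in-sample change-point criterion. Lederman et al. [6] show that nearly all partitions are fixed points of Lloyd's algorithm when the noise is high and the dimension far exceeds the sample size, because each observation attracts its own centroid. The same self-influence drives our result. Here, however, there are more observations than non-zero parameters, and the penalty may be chosen to suppress overfitting. Moreover, individual points need not be fixed, so long sequences of small moves have to be excluded. We know of no earlier lower bound for this algorithm that is uniform in the regularization.

In this work we show that, in the regime described in the abstract, no deterministic bounded elastic net tuning can guarantee convergence from every start below
$$Td^2=16\,s\log(p^2/s).$$
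For precision matrices near the identity and $d\le1$, we prove a converse. It matches this order on every search domain $[\rho T,(1-\rho)T]$, and it matches the constant as $\rho\uparrow1/2$. The main step of the lower bound is that the gap between the MM surrogate and the objective grows at least *linearly* in the length of a move, at every scale. The total distance traveled is therefore limited by the available decrease of the objective, and a weak change contributes too little of that decrease.

Section 2 describes the algorithm and states the results. The proofs are in Section 3.

We close the introduction with some notation. We write $\langle A,B\rangle=\mathsf{Tr}(A^\top B)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and the entrywise norms are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The diagonal and off-diagonal parts of $A$ are $A_D$ and $A_O$, and $A_{\mathcal S}$ is its restriction to a set $\mathcal S$ of entries. Entries are ordered pairs. The map $\mathrm{soft}_\lambda(x)=\mathrm{sign}(x)(|x|-\lambda)_+$ acts entrywise. The abbreviation w.h.p. means with probability tending to one. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $p$, $T$ or the tuning.

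## 2. Limits of the MM algorithm for a single change-point

Let $X^{(1)},\dots,X^{(T)}\in\mathbb R^p$ be independent, with law $\mathbf N(0,\theta_{\star,1}^{-1})$ up to time $\tau_\star$ and law $\mathbf N(0,\theta_{\star,2}^{-1})$ afterwards. Set $\Sigma_{\star,j}=\theta_{\star,j}^{-1}$ and $d=\|\theta_{\star,2}-\theta_{\star,1}\|_F$. We work under the following assumption throughout.

**Assumption A.** The numbers $\beta\in(0,1)$, $\rho\in(0,1/2)$ and $a_0$ are fixed, $p\to\infty$, $s=\lfloor p^{2-\beta}\rfloor$, and $s\log^8p\le T\le p^{a_0}$. The search domain $\mathcal T$ is the set of integers in $[\rho T,(1-\rho)T]$, and it contains $\tau_\star$.

Each $\tau\in\mathcal T$ defines two *segments*, $[1,\tau]$ and $(\tau,T]$. We denote their lengths by $n_j(\tau)$, and the averages of $X^{(t)}X^{(t)\top}$ over them by $S_j(\tau)$, $j=1,2$. For $w=(\lambda,\mu,\bar\lambda,\bar\mu)\in[0,1]^4$ and $\theta\succ0$, let
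$$\phi(\theta;S,w)=-\log\det\theta+\langle\theta,S\rangle+\lambda\|\theta_O\|_1+\frac\mu2\|\theta_O\|_F^2+\bar\lambda\|\theta_D\|_1+\frac{\bar\mu}2\|\theta_D\|_F^2 .$$
A *tuning* is any deterministic family $w_{j,\tau}\in[0,1]^4$, $j=1,2$, $\tau\in\mathcal T$. No regularity in $\tau$ is required. Let $\hat\theta_{j,\tau}$ minimize $\phi(\cdot\,;S_j(\tau),w_{j,\tau})$, write $\hat\theta_\tau=(\hat\theta_{1,\tau},\hat\theta_{2,\tau})$, and define
$$\mathcal H(t\mid\theta_1,\theta_2)=\sum_{j=1}^2n_j(t)\,\phi(\theta_j;S_j(t),w_{j,t}),\qquad G(t)=\mathcal H(t\mid\hat\theta_t).$$
Up to a factor $2T$, this covers the criterion of [1] with the regularization prescribed by their theorem, for which $w_{j,\tau}=O(\sqrt{\log p/T})$. It also covers ridge penalties, an unpenalized diagonal, and no penalty at all. The grid search returns a minimizer $\hat\tau$ of $G$.

**Algorithm 1** (MM algorithm of [1]). Choose $\tau^{(0)}\in\mathcal T$. For $k\ge1$, take
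$$\tau^{(k)}\in\mathsf{Argmin}_{t\in\mathcal T}\ \mathcal H(t\mid\hat\theta_{\tau^{(k-1)}}).$$

More generally, a *descent sequence* is a sequence in $\mathcal T$ with $\mathcal H(\tau^{(k)}\mid\hat\theta_{\tau^{(k-1)}})\le G(\tau^{(k-1)})$ for all $k$. A *trap* is a point $\tau$ such that $\mathcal H(t\mid\hat\theta_\tau)>G(\tau)$ for all $t\ne\tau$.

For $K>0$, let $\mathcal P(K)$ be the set of pairs $(\theta_{\star,1},\theta_{\star,2})$ in which each matrix has at most $s$ non-zero off-diagonal entries, and
$$\|\theta_{\star,j}-I\|_2\le\frac1{\log p}\quad(j=1,2),\qquad \frac{Ks\log(p^2/s)}T\le d^2\le1 .$$
Our main result is the following.

**Theorem 1.** *Let $K<16$. There are $h>0$ and, for all large $p$, a pair in $\mathcal P(K)$ such that the following holds for every fixed integer $M\ge2$ and every sequence of tunings.*

*Split $[(\frac12-h)T,(\frac12+h)T]$ into $M$ cells of length $\ell=2hT/M$, and draw $\tau_\star$ uniformly among their rounded midpoints. Call $\tau\in\mathcal T$ bad if every descent sequence started at $\tau$ is eventually constant, at a value whose distance from $\tau_\star$ is at least $\ell/4$. Then, for $1\le m<M$,*
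$$\mathbb P(\text{at least $m$ cells contain a bad point})\ge1-\frac mM-o(1).$$
*In particular, with probability at least $1-1/M-o(1)$ there is a trap at distance at least $\ell/4$ from $\tau_\star$.*

*Proof.* See Section 3.1. ∎

**Remark 2.** By averaging, each bound also holds for some deterministic $\tau_\star$. The tuning may depend on the true precision matrices, but not on $\tau_\star$ or on the data.

A minimizer is left unchanged by a proximal gradient step on its own objective. Hence, if $\tau$ is a trap, $(\tau,\hat\theta_\tau)$ is also a stationary state of the approximate MM algorithm of [1], which replaces each fit by one such step. The containment assumption H1 of [1] requires that an update from $\tau$ land within $\kappa|\tau-\tau_\star|+c$ of $\tau_\star$. At the trap of Theorem 1, this forces $c/(1-\kappa)\ge\ell/4$, which is of order $T$.

We next show that the constant $16$ cannot be increased. Let $K_\rho=8(1-\rho)^2/\rho^3$, and note that $K_\rho\downarrow16$ as $\rho\uparrow1/2$.

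**Theorem 3.** *Let $K>K_\rho$ and $\beta<q<\beta K/K_\rho$. Take $w_{j,\tau}=(\lambda,0,2\lambda,0)$ for all $j$ and $\tau$, where $\lambda=\sqrt{2q\log p/(\rho T)}$. Then for each $\epsilon>0$, with probability tending to one uniformly over $\mathcal P(K)$ and $\tau_\star\in\mathcal T$, Algorithm 1 satisfies*
$$|\tau^{(k)}-\tau_\star|\le\epsilon T\qquad\text{for all }\tau^{(0)}\in\mathcal T\text{ and all }k\ge1 .$$

*Proof.* See Section 3.2. ∎

**Remark 4.** This is the lasso part of the penalty of [1], weighted by the length of the segment instead of its square root.

The constant has a simple meaning. On half of the sample, an off-diagonal entry has noise level about $\sqrt{2/T}$. The threshold familiar from minimax sparse estimation [3] is therefore $\lambda_\star=\sqrt{4\log(p^2/s)/T}$. Reversing the signs of $s$ entries of that size gives $d^2=4s\lambda_\star^2=16s\log(p^2/s)/T$. In the worst case, then, the algorithm needs the changed edges to be individually estimable.

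For changes in a mean, it is well known that many weak coordinates can be detected jointly when none can be estimated [8]. The grid search has this advantage as well.

**Theorem 5.** *Take $w_{j,\tau}=0$. If $\|\theta_{\star,j}-I\|_2\le1/2$ for $j=1,2$, and $Td^2/(p\log p+p^3/T)\to\infty$, then $|\hat\tau-\tau_\star|/T\to0$ in probability.*

*Proof.* See Section 3.3. ∎

**Remark 6.** Theorem 5 is elementary and serves only for comparison; see [4] for a detailed study of this likelihood ratio. It applies to all of $\mathcal P(K)$, for every $K>0$, if $\beta\le1/2$ or $T\ge p^2$. In the latter case it allows squared jumps smaller than those of Theorem 1 by a factor of nearly $p^{1-\beta}$.

Our results do not determine the critical constant for a fixed $\rho<1/2$. They also do not cover data-driven tuning, restarts, or the simulated annealing variant of [1].

## 3. Proofs

Write $X^{(t)}=\Sigma_t^{1/2}Z^{(t)}$, where $\Sigma_t$ is the covariance at time $t$ and the $Z^{(t)}$ are independent standard Gaussian vectors. For an interval $\mathcal I$, set
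$$\Xi_{\mathcal I}=\sum_{t\in\mathcal I}(X^{(t)}X^{(t)\top}-\Sigma_t),\qquad \Xi^Z_{\mathcal I}=\sum_{t\in\mathcal I}(Z^{(t)}Z^{(t)\top}-I).$$
We use standard concentration inequalities, which can be found in [10]. Since $p\le T\le p^{a_0}$, the Wishart deviation bound, Bernstein's inequality and a union bound show that w.h.p., for all intervals,
$$\|\Xi^Z_{\mathcal I}\|_2\lesssim\sqrt{pT},\qquad\|\Xi_{\mathcal I}\|_\infty\le C_0\sqrt{T\log p}. \tag{1}$$
Here $C_0\ge2$ depends only on $a_0$, provided that all variances are at most $2$. For a segment, $S^Z$ denotes the average of $Z^{(t)}Z^{(t)\top}$. We also use the fact that the inverse and the square root are Lipschitz in Frobenius norm on symmetric matrices with spectrum in a fixed compact subset of $(0,\infty)$.

### 3.1. Proof of Theorem 1

We begin with the example. Choose $r\in(0,\beta)$ and $\epsilon_0\in(0,1)$ with $16r(1-\epsilon_0)>K\beta$. Then choose $h\in(0,\frac12-\rho)$ with $r_1:=r(1+2h)<\beta$. Set
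$$\delta=\sqrt{\frac{4r\log p}T},\qquad\Lambda=\frac{C_0}\rho\sqrt{\frac{\log p}T},\qquad\zeta=(\log p)^{-7/2}.$$
Note that $\delta\le\Lambda$, and that $\Lambda\sqrt s\lesssim\zeta$ by Assumption A.

Let $b$ be the power of two in $[2s/p,4s/p)$, let $H$ be a $b\times b$ Hadamard matrix, and let
$$J=\begin{pmatrix}0&H\\H^\top&0\end{pmatrix},\qquad\text{so that } J^2=bI .$$
Place $N=\lfloor s/(2b^2)\rfloor$ copies of $J$ along the diagonal of a $p\times p$ matrix. They occupy at most $p/2$ coordinates, and $N\to\infty$. Let $B$ consist of the first $\lceil\epsilon_0N\rceil$ copies, and $\Gamma$ of the others. Define
$$\Sigma_0=I+4\Lambda B,\qquad\Sigma_{\star,1}=\Sigma_0+\delta\Gamma,\qquad\Sigma_{\star,2}=\Sigma_0-\delta\Gamma .$$
Thus the edges of $B$ are strong and permanent, while those of $\Gamma$ are weak and change sign.

We have $(I+xJ)^{-1}=(I-xJ)/(1-bx^2)$ and $b\Lambda^2\lesssim\zeta^2/p$. The precision matrices therefore satisfy the sparsity and spectral conditions of $\mathcal P(K)$. Moreover,
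$$d^2=(4+o(1))\,\delta^2\|\Gamma\|_F^2=(16r(1-\epsilon_0)+o(1))\,\frac{s\log p}T .$$
Since $\log(p^2/s)\sim\beta\log p$, the pair belongs to $\mathcal P(K)$ for large $p$.

We compare the data with the *reference sample* $\Sigma_0^{1/2}Z^{(t)}$, which does not depend on $\tau_\star$. Quantities computed from it carry a superscript $0$. In the following lemmas, $\tau_\star$ is fixed with $|\tau_\star-T/2|\le hT$. In both samples the variances equal one and $\|\Sigma_t^{1/2}-I\|_F\lesssim\zeta$. By (1), w.h.p. the sample covariance $S$ of every segment, in either sample, satisfies
$$\|S-\mathbb ES\|_\infty\le\Lambda,\qquad\|S-I\|_\infty\le5\Lambda,\qquad\|S-S^Z\|_F\lesssim\zeta. \tag{2}$$

For a segment with length $n$, sample covariance $S$, weights $w$ and fit $\hat\theta$, define
$$V=T\|\mathrm{soft}_\lambda(S_O)\|_F^2,\qquad f=p\log p+V .$$
One can think of $f$ as the number of fitted parameters, up to logarithms. Let $c_w\in[1/3,1]$ be the positive root of $g(x)=1/x-1-\bar\lambda-\bar\mu x$. Put $a=c_w^{-2}+\mu$ and $\bar a=c_w^{-2}+\bar\mu$, both of which lie in $[1,10]$.

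**Lemma 7.** *W.h.p., for every segment of either sample:*

1. $\|\hat\theta-c_wI\|_2\lesssim\zeta$;
2. $\displaystyle \phi(\hat\theta;S,w)=\phi(c_wI;S,w)-\frac{\|(S-I)_D\|_F^2}{2\bar a}-\frac V{2aT}+O\Big(\frac{\zeta f}T\Big)$;
3. $f\asymp p\log p+T\|\hat\theta_O\|_F^2$, *and* $\ p+\sum_{i\ne l}\min(T\hat\theta_{il}^2,1)\gtrsim f/\log p$.

*Proof.* Part 1. Let $\vartheta(S)$ minimize $\phi(\cdot\,;S,w)$ over $\mathcal K=\{\theta:I/4\preceq\theta\preceq2I\}$. The objective is $\frac14$-strongly convex on $\mathcal K$, so $\vartheta$ is $4$-Lipschitz in Frobenius norm.

Let $Z$ be the $p\times n$ matrix formed by the $Z^{(t)}$ of the segment, and let $\Pi$ be the Frobenius projection onto $\{\|Z\|_2\le3\sqrt n\}$. The map $Z\mapsto\vartheta(\Pi(Z)\Pi(Z)^\top/n)$ is $24/\sqrt n$-Lipschitz. It is equivariant under signed permutations of the $p$ coordinates, so its mean is $\bar cI$ for some scalar $\bar c$. Apply Gaussian concentration to its quadratic forms on a $1/4$-net of the sphere. This shows that it is within $\eta=C\sqrt{p/T}$ of $\bar cI$ in spectral norm, with probability at least $1-2e^{-p}$. By (1), w.h.p. we also have $\Pi(Z)=Z$ and $|\mathsf{Tr}(S^Z)/p-1|\le\eta$, if $C$ is large enough. A union bound covers all segments.

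Write $\vartheta=\vartheta(S^Z)$. If $\bar c-\eta>c_w$, then $\vartheta-xI\in\mathcal K$ for small $x>0$, and optimality gives
$$0\le\mathsf{Tr}(\vartheta^{-1})-\mathsf{Tr}(S^Z)-p\bar\lambda-\bar\mu\,\mathsf{Tr}(\vartheta)\le p\,[g(\bar c-\eta)+\eta].$$
Since $g'\le-1/4$ on $(0,2]$, we get $\bar c\le c_w+5\eta$. Using $\vartheta+xI$ in the same way gives $\bar c\ge c_w-5\eta$. With (2), it follows that $\|\vartheta(S)-c_wI\|_2\lesssim\zeta$. Hence $\vartheta(S)$ is interior to $\mathcal K$, and it equals $\hat\theta$.

Part 2. Since $g(c_w)=0$, we have $\phi(c_wI+E;S,w)-\phi(c_wI;S,w)=Q(E)+R(E)$, where
$$Q(E)=\langle E,S-I\rangle+\frac{\bar a}2\|E_D\|_F^2+\frac a2\|E_O\|_F^2+\lambda\|E_O\|_1,$$
$$R(E)=-\log\det(I+E/c_w)+\frac{\mathsf{Tr}(E)}{c_w}-\frac{\|E\|_F^2}{2c_w^2}.$$
The minimizer of $Q$ is $E^\circ=-(S-I)_D/\bar a-\mathrm{soft}_\lambda(S_O)/a$. By (2), $T\|E^\circ\|_F^2\lesssim f$.

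Let $\hat E=\hat\theta-c_wI$. Part 1 gives $|R(\hat E)|\lesssim\zeta\|\hat E\|_F^2$ and $\|\nabla R(\hat E)\|_F\lesssim\zeta\|\hat E\|_F$. Also $-\nabla R(\hat E)\in\partial Q(\hat E)$, and $Q$ is $1$-strongly convex. Therefore $\|\hat E-E^\circ\|_F\lesssim\zeta\|\hat E\|_F$, and so
$$\|\hat E\|_F\lesssim\sqrt{f/T},\qquad\|\hat E-E^\circ\|_F\lesssim\zeta\sqrt{f/T}. \tag{3}$$
Furthermore, $0\le Q(\hat E)-Q(E^\circ)\le\|\nabla R(\hat E)\|_F\|\hat E-E^\circ\|_F\lesssim\zeta^2f/T$. Evaluating $Q(E^\circ)$ proves Part 2.

Part 3. The first claim follows from (3) and $T\|E^\circ_O\|_F^2=V/a^2$. For the second, let $\check E$ be $\hat\theta_O$ with its entries clipped to $[-5\Lambda,5\Lambda]$. The entries of $E^\circ$ lie in that interval, so clipping does not increase the distance to $E_O^\circ$. Hence
$$V\lesssim T\|\check E\|_F^2+\zeta^2f\lesssim\log p\sum_{i\ne l}\min(T\hat\theta_{il}^2,1)+\zeta^2f .$$
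Add $p\log p$ to both sides and absorb the last term. ∎

We will need an anti-concentration bound that is valid even for a single observation.

**Lemma 8.** *Let $W$ be the sum of $X^{(t)}X^{(t)\top}$ over $m\ge1$ given time points. Let $z$ and $\omega$ be deterministic symmetric matrices with $\omega_{il}\in[0,1]$ and $\omega_{ii}=1$. For any fixed $\gamma>0$ and large $p$, with probability at least $1-p^{-\gamma}$,*
$$Y:=\sum_{i,l}\omega_{il}\,\mathbf 1\{|W_{il}-z_{il}|\ge\sqrt m/4\}\gtrsim\frac{\|\omega\|_1}{\log p},$$
*where the constant depends only on $\gamma$.*

*Proof.* Since $\Sigma_t\succeq I/2$, each $X^{(t)}$ is the sum of a $\mathbf N(0,I/2)$ vector and an independent Gaussian vector. Condition on the latter vectors. The rows $x_1,\dots,x_p\in\mathbb R^m$ of the data are then independent Gaussian vectors with covariance $I/2$, and $W_{il}=x_i^\top x_l$.

The variable $P=W_{il}-z_{il}$ is a Gaussian polynomial of degree two with $\mathbb EP^2\ge\mathrm{Var}(P)\ge m/4$. Hypercontractivity gives $\mathbb EP^4\le81(\mathbb EP^2)^2$. The Paley–Zygmund inequality then gives $\mathbb P(|P|\ge\sqrt m/4)\ge1/144$. Thus $\mathbb EY\ge\|\omega\|_1/144$.

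Changing $x_i$ changes $Y$ by at most $2\sum_l\omega_{il}$, and the squares of these bounds sum to at most $4p\|\omega\|_1$. By the bounded differences inequality,
$$\mathbb P(Y<\|\omega\|_1/288)\le\exp(-c\|\omega\|_1/p)$$
for an absolute constant $c>0$. This suffices when $\|\omega\|_1\ge(\gamma/c)\,p\log p$. Otherwise we use only the $p$ diagonal indicators. They are independent, so $Y\ge p/288$ outside an event of probability exponentially small in $p$. ∎

Let $F(\tau)$ be the sum of $f$ over the two segments defined by $\tau$. The next lemma is the linear lower bound on the majorization gap.

**Lemma 9.** *W.h.p., for all $\tau,t\in\mathcal T$,*
$$\mathcal H(t\mid\hat\theta_\tau)-G(t)\gtrsim\frac{|t-\tau|}T\,\frac{F(t)}{\log^2p}.$$

*Proof.* By Lemma 7, all fits lie in $\mathcal K$. By strong convexity, the left side is at least $(\rho T/8)\sum_j\|\hat\theta_{j,\tau}-\hat\theta_{j,t}\|_F^2$.

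Fix $j$ and let $m=|t-\tau|\ge1$. The $j$-th segments of $\tau$ and $t$ are nested. Write $n,S,\theta,f$ for the length, sample covariance, fit and value of $f$ of the shorter one, and use tildes for the longer one. Then $\tilde n\tilde S=nS+W$, where $W$ is a sum over $m$ observations that are independent of the shorter segment.

Let $\tilde\lambda_e$ and $\tilde\mu_e$ be the penalty weights of entry $e$ on the longer segment, and define
$$z_e=\tilde n\big[(\theta^{-1})_e-\tilde\lambda_e\,\mathrm{sign}(\theta_e)-\tilde\mu_e\theta_e\big]-nS_e .$$
Let $\omega_e=\min(T\theta_e^2,1)$ off the diagonal, and $\omega_e=1$ on it. Both $z$ and $\omega$ are functions of the shorter segment, so Lemma 8 applies conditionally on that segment. With $\gamma=2a_0+1$, its conclusion holds w.h.p. for all $(j,\tau,t)$.

Consider an entry with $|W_e-z_e|\ge\sqrt m/4$. If $\theta_e\tilde\theta_e>0$, the optimality condition for $\tilde\theta$ at $e$ gives
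$$W_e-z_e=\tilde n\big[(\tilde\theta^{-1}-\theta^{-1})_e-\tilde\mu_e(\tilde\theta-\theta)_e\big].$$
Otherwise $e$ is off the diagonal, and $|(\tilde\theta-\theta)_e|\ge|\theta_e|\ge\sqrt{\omega_em}/T$. In both cases,
$$|(\tilde\theta^{-1}-\theta^{-1})_e|+|(\tilde\theta-\theta)_e|\ge\frac{\sqrt{\omega_em}}{4T}.$$
We square this, sum over such entries, and use $\|\tilde\theta^{-1}-\theta^{-1}\|_F\le16\|\tilde\theta-\theta\|_F$. Lemma 8 and Part 3 of Lemma 7 yield
$$T\|\tilde\theta-\theta\|_F^2\gtrsim\frac mT\,\frac{\|\omega\|_1}{\log p}\gtrsim\frac mT\,\frac f{\log^2p}.$$
Part 3 of Lemma 7 also gives $\tilde f\lesssim f+T\|\tilde\theta-\theta\|_F^2$. Hence the last bound holds with $\tilde f$ in place of $f$ as well. Summing over $j$ completes the proof. ∎

We now show that, whatever the tuning, the change has little effect on $G$ compared with $F$.

**Lemma 10.** *There is a constant $C_1$ such that w.h.p., for all $\tau\in\mathcal T$,*
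$$F(\tau)\asymp F^0(\tau)\qquad\text{and}\qquad|G(\tau)-G^0(\tau)|\le C_1\zeta F^0(\tau).$$

*Proof.* Take a segment with $m_1$ observations up to $\tau_\star$ and $m_2$ after it, and let $n=m_1+m_2$. Write
$$S=S^0+\bar\delta\,\Gamma+\Delta,\qquad\bar\delta=\delta(m_1-m_2)/n .$$
Then $n\bar\delta^2\le\delta^2\max(m_1,m_2)\le2r_1\log p$. The matrix $n\Delta$ is a sum of two terms of the form $\Sigma_{\star,j}^{1/2}\Xi^Z_{\mathcal I}\Sigma_{\star,j}^{1/2}-\Sigma_0^{1/2}\Xi^Z_{\mathcal I}\Sigma_0^{1/2}$. By (1),
$$\sqrt T\|\Delta\|_F\lesssim\zeta\sqrt p. \tag{4}$$
Soft thresholding is $1$-Lipschitz, so
$$\big|\sqrt V-\sqrt{V^0}\big|\le\sqrt T\|\Delta\|_F+2\sqrt U,\qquad U:=T\sum_{e\in\mathrm{supp}\,\Gamma}(|S^0_e|+|\bar\delta|-\lambda)_+^2. \tag{5}$$
We claim that $U\lesssim p^{-c}f^0$ for some $c>0$. By (2), each of the at most $s$ entries contributes $O(\log p)$ to $U$.

Fix $r_2\in(r_1,\beta)$, and put $\nu=(\sqrt{r_2}-\sqrt{r_1})^2$. Let $\mathcal C$ be the set of coordinates not occupied by $B$, so that $|\mathcal C|\ge p/2$. Given coordinate $i\in\mathcal C$ of the reference sample, the variables $\sqrt nS^0_{il}$, $l\in\mathcal C\setminus\{i\}$, are independent $\mathbf N(0,S^0_{ii})$. By (2), $S^0_{ii}=1+o(1)$. Gaussian tail estimates and binomial Chernoff bounds in each row show that w.h.p., for all segments,
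$$\#\{e\in\mathrm{supp}\,\Gamma:\sqrt n|S_e^0|>\sqrt{2\nu\log p}\}\lesssim sp^{-\nu+o(1)}+p\log p, \tag{6}$$
$$\#\{(i,l)\in\mathcal C^2:\ i\ne l,\ \sqrt n|S_{il}^0|\ge\sqrt{2r_2\log p}+1\}\ge p^{2-r_2-o(1)}. \tag{7}$$
There are three cases.

- If $\lambda<\sqrt{2r_2\log p/n}$, the fit contains many false edges. By (7), $V^0\ge p^{2-r_2-o(1)}$, whereas $U\lesssim p^{2-\beta}\log p$.
- If $\sqrt{2r_2\log p/n}\le\lambda<2\Lambda$, only entries counted in (6) contribute to $U$. On the other hand, $|S_e^0|\ge3\Lambda$ on the support of $B$, so $V^0\gtrsim s\log p$.
- If $\lambda\ge2\Lambda$, then $U=0$.

The claim follows in each case. With (4) and (5), it gives $|V-V^0|\lesssim\zeta f^0$, and hence $F\asymp F^0$.

It remains to compare the other terms in Part 2 of Lemma 7. Since $\Gamma_D=0$, the bounds (2) and (4) give
$$T\,\Big|\|(S-I)_D\|_F^2-\|(S^0-I)_D\|_F^2\Big|\lesssim\zeta p\log p .$$
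Finally,
$$n[\phi(c_wI;S,w)-\phi(c_wI;S^0,w)]=c_w\delta\sum_t\pm Z^{(t)\top}\Gamma Z^{(t)},$$
where the sum is over the segment. This is a centered Gaussian quadratic form. By the Hanson–Wright inequality, w.h.p. it is $O(\delta\|\Gamma\|_F\sqrt{T\log p})=O(\sqrt s\log p)=O(\zeta f^0)$ for all segments. ∎

*Proof of Theorem 1.* Define $\Psi(\tau)=G^0(\tau)+C_1\zeta F^0(\tau)$. This random function is independent of $\tau_\star$. Since $M$ is fixed, we may work on the event where the conclusions of the lemmas hold for all $M$ values of $\tau_\star$. There,
$$G\le\Psi\le G+O(\zeta F). \tag{8}$$

By Lemma 9, every descent sequence satisfies
$$G(\tau^{(k-1)})-G(\tau^{(k)})\gtrsim\frac{|\tau^{(k)}-\tau^{(k-1)}|}T\,\frac{F(\tau^{(k)})}{\log^2p}. \tag{9}$$
Each move strictly decreases $G$, so the sequence is eventually constant. Let $u_0$ be its first term at which $\Psi$ attains its minimum along the sequence, and let $u_1,\dots,u_L$ be the distinct values that follow. Put
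$$x_k=\frac{|u_k-u_{k-1}|}T,\qquad\Phi_k=\sum_{i=1}^kx_iF(u_i).$$
By (8) and the choice of $u_0$,
$$G(u_0)-G(u_k)\le\Psi(u_k)-G(u_k)\lesssim\zeta F(u_k).$$
Summing (9) therefore gives $\Phi_k\le\xi F(u_k)$, with $\xi=O(\zeta\log^2p)$. Consequently $x_1\le\xi$, and for $k\ge2$,
$$x_k=\frac{\Phi_k-\Phi_{k-1}}{F(u_k)}\le\xi\Big(1-\frac{\Phi_{k-1}}{\Phi_k}\Big)\le\xi\log\frac{\Phi_k}{\Phi_{k-1}}.$$
If $L\ge1$, then $\Phi_1\ge1/T$, while $\Phi_L\le\xi F(u_L)\lesssim p^2\log p$ by (2). Summing over $k$, we obtain
$$|u_L-u_0|\lesssim T\zeta\log^3p=\frac T{\sqrt{\log p}}. \tag{10}$$
Thus the limit is within $o(T)$ of a point $u_0$ that either is the starting point or has a strictly smaller value of $\Psi$.

Let $v_i$ minimize $\Psi$ over the integers of cell $i$. Suppose that $\tau_\star$ is in cell $l$, that $i\ne l$, and that $\Psi(v_i)\le\Psi(v_l)$. For a descent sequence started at $v_i$, the point $u_0$ cannot lie in cell $l$. Hence $|u_0-\tau_\star|\ge\ell/2-1$, and by (10) the point $v_i$ is bad for large $p$.

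Order the cells by increasing $\Psi(v_i)$, breaking ties by index. This order is independent of $\tau_\star$, so the rank of the true cell is uniform on $\{1,\dots,M\}$. With probability $1-m/M$, at least $m$ cells precede it. This proves the first assertion. For the second, start at a bad point and move whenever a descent move is available. The resulting sequence ends at a trap. ∎

### 3.2. Proof of Theorem 3

It suffices to argue along an arbitrary sequence of pairs in $\mathcal P(K)$ and of change-points. The choice of $q$ ensures that, for some fixed $\kappa>0$ and large $p$,
$$2\lambda\sqrt s\le(1-\kappa)\frac\rho{1-\rho}\,d. \tag{11}$$

We first control the noise. Take $q_1\in(\beta,q)$, and set $\lambda_1=\sqrt{2q_1\log p/(\rho T)}$. Let $\mathcal A$ be the union of the supports of $\theta_{\star,1}$ and $\theta_{\star,2}$, including the diagonal. Let $\mathcal B$ be the set of off-diagonal entries $e$ such that $|(\Xi_{\mathcal I})_e|>\lambda_1|\mathcal I|$ for some segment $\mathcal I$.

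An off-diagonal summand of $\Xi_{\mathcal I}$ has variance $1+o(1)$ and bounded sub-exponential norm. Its log moment generating function at $\pm\lambda_1$ is therefore at most $(1+o(1))\lambda_1^2/2$. The maximal inequality for the corresponding exponential supermartingales, run from each end of the sample, gives
$$\mathbb P(e\in\mathcal B)\le4\exp\big(-(1-o(1))\rho T\lambda_1^2/2\big)=p^{-q_1+o(1)}.$$
Thus $\mathbb E|\mathcal B|=o(s)$. Doob's inequality gives $\mathbb E\max_{\mathcal I}\|(\Xi_{\mathcal I})_{\mathcal A}\|_F^2\lesssim Ts$, where the maximum is over all intervals. Let $\mathcal S=\mathcal A\cup\mathcal B$, and recall that $Td\gtrsim\sqrt{Ts\log p}$. By Markov's inequality and (1), w.h.p.,
$$|\mathcal S|\le3s,\qquad\max_{\mathcal I}\|(\Xi_{\mathcal I})_{\mathcal S}\|_F=o(Td),\qquad\max_{\mathcal I}\|\Xi_{\mathcal I}\|_\infty\lesssim T\lambda. \tag{12}$$
The rest of the proof is deterministic on this event, and uniform in $\tau$.

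Next we approximate the fits. For a segment with a fraction $\pi$ of pre-change observations, let
$$\bar\theta=\pi\theta_{\star,1}+(1-\pi)\theta_{\star,2},\qquad\tilde\theta=\bar\theta_D+\mathrm{soft}_\lambda(\bar\theta_O).$$
Both matrices are supported on $\mathcal A$. Since $\|\tilde\theta-\bar\theta\|_F\le\lambda\sqrt{2s}$, we have $\|\tilde\theta-I\|_2=o(1)$ and $\|\tilde\theta-\theta_{\star,j}\|_F=O(d)$. The identity $\Sigma_{\star,j}-\tilde\theta^{-1}=\Sigma_{\star,j}(\tilde\theta-\theta_{\star,j})\tilde\theta^{-1}$ then shows that
$$\|\mathbb ES-\tilde\theta^{-1}-(\tilde\theta-\bar\theta)\|_F=o(d).$$
Off the diagonal, $(\bar\theta-\tilde\theta)_e$ is a subgradient of $\lambda|\cdot|$ at $\tilde\theta_e$. The gradient of the diagonal penalty has norm $2\lambda\sqrt p=o(d)$. Outside $\mathcal S$, the entries of $S-\mathbb ES$ are at most $\lambda_1$ in absolute value. With strong convexity and (12), these facts give, for symmetric $E$ with $\|E\|_F\le1/2$,
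$$\phi(\tilde\theta+E;S,w)-\phi(\tilde\theta;S,w)\ge\tfrac18\|E\|_F^2+(\lambda-\lambda_1)\|E_{\mathcal S^c}\|_1-o(d)\|E\|_F .$$
Since $d\le1$, the right side is positive when $\|E\|_F=1/2$. By convexity, $\hat\theta-\tilde\theta$ lies in that ball. Using $\lambda-\lambda_1\asymp\lambda$ and $\lambda\sqrt{|\mathcal S|}=O(d)$, we conclude that
$$\|\hat\theta-\tilde\theta\|_F=o(d),\qquad\lambda\|\hat\theta-\tilde\theta\|_1=o(d^2). \tag{13}$$

Now fix $\tau\in\mathcal T$, and let $\bar\theta_j,\tilde\theta_j,\hat\theta_j$ correspond to its two segments. We have
$$\|\bar\theta_1-\bar\theta_2\|_F=d\min\Big(\frac{\tau_\star}\tau,\frac{T-\tau_\star}{T-\tau}\Big)\ge\frac{\rho d}{1-\rho}.$$
An off-diagonal entry of $(\bar\theta_1-\tilde\theta_1)-(\bar\theta_2-\tilde\theta_2)$ is at most $2\lambda$ in absolute value. It is at most $\lambda$ if only one true matrix is non-zero there, since the two terms then cannot have opposite signs. It vanishes if both true matrices vanish there. The Frobenius norm of this matrix is therefore at most $2\lambda\sqrt s$. By (11),
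$$D_0:=\tfrac12\|\tilde\theta_1-\tilde\theta_2\|_F^2\gtrsim d^2 .$$

Let $\psi(\vartheta;\theta)=\frac12\|\vartheta-\theta\|_F^2+\lambda\|\vartheta_O\|_1$, and let $D(\theta)=\psi(\tilde\theta_1;\theta)-\psi(\tilde\theta_2;\theta)$. Because $\tilde\theta_j$ minimizes the $1$-strongly convex function $\psi(\cdot\,;\bar\theta_j)$, we have $D(\bar\theta_1)\le-D_0$ and $D(\bar\theta_2)\ge D_0$. The function $D$ is affine, and $\theta_{\star,1},\bar\theta_1,\bar\theta_2,\theta_{\star,2}$ lie in this order on a line. Hence
$$D(\theta_{\star,1})\le-D_0,\qquad D(\theta_{\star,2})\ge D_0 .$$
Between $\theta_{\star,i}$ and $\hat\theta_j$, the Hessian of $-\log\det$ is the identity up to $o(1)$ in operator norm. A Taylor expansion and (13) give
$$\phi(\hat\theta_1;\Sigma_{\star,i},w)-\phi(\hat\theta_2;\Sigma_{\star,i},w)=D(\theta_{\star,i})+o(d^2),\qquad i=1,2 .$$
Splitting the entries into $\mathcal S$ and its complement, (12) and (13) also give $|\langle\hat\theta_1-\hat\theta_2,\Xi_{\mathcal I}\rangle|=o(Td^2)$ for all intervals.

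Since $w$ is constant, $\mathcal H$ is a sum over observations. It follows that, for all $t\in\mathcal T$,
$$\mathcal H(t\mid\hat\theta_\tau)-\mathcal H(\tau_\star\mid\hat\theta_\tau)\ge D_0|t-\tau_\star|-o(Td^2).$$
Every minimizer is thus within $o(T)$ of $\tau_\star$, uniformly in $\tau$. ∎

### 3.3. Proof of Theorem 5

Here $G(\tau)=Tp+\sum_jn_j(\tau)\log\det S_j(\tau)$. For a segment $\mathcal I$ of length $n$, let $\bar\Sigma=\mathbb ES$ and $W=\bar\Sigma^{-1/2}S\bar\Sigma^{-1/2}$. With $\chi(W)=\log\det W-\mathsf{Tr}(W)+p$, we have
$$n\log\det S=n\log\det\bar\Sigma+\langle\theta_{\star,1},\Xi_{\mathcal I}\rangle+\langle\bar\Sigma^{-1}-\theta_{\star,1},\Xi_{\mathcal I}\rangle+n\chi(W).$$
We sum each term over the two segments. The probabilistic bounds below hold w.h.p. for all segments.

By strong concavity of $\log\det$, the first sum exceeds its value at $\tau_\star$ by at least a constant times $|\tau-\tau_\star|d^2$. The second sum does not depend on $\tau$. The third is $O(d\sqrt{T\log p})$ by the Hanson–Wright inequality.

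For the fourth, let $\mathcal I_1$ and $\mathcal I_2$ be the parts of $\mathcal I$ before and after the change. Then
$$W=I+\frac1n\sum_iA_i\Xi^Z_{\mathcal I_i}A_i^\top,\qquad A_i=\bar\Sigma^{-1/2}\Sigma_{\star,i}^{1/2},$$
where $\|A_i\|_2\lesssim1$ and $\|A_i-I\|_F\lesssim d$. By (1), $\|W-S^Z\|_F\lesssim d\sqrt{p/T}$, and both matrices are within $O(\sqrt{p/T})$ of $I$ in spectral norm. Between them, $\|\nabla\chi\|_F\lesssim p/\sqrt T$. Hence $n|\chi(W)-\chi(S^Z)|\lesssim dp^{3/2}$.

Bartlett's decomposition gives
$$n\chi(S^Z)=n\sum_{i=1}^p\Big(\log\frac{\xi_i}n-\frac{\xi_i}n+1\Big)-\xi_0,\qquad\xi_i\sim\chi^2_{n-i+1},\quad\xi_0\sim\chi^2_{p(p-1)/2}.$$
Chi-square tail bounds give $|\xi_i-n|\lesssim p+\sqrt{n\log p}$ for $i\ge1$, and $\xi_0=p(p-1)/2+O(p\log p)$. Therefore
$$n\chi(S^Z)=-\frac{p(p-1)}2+O\Big(p\log p+\frac{p^3}T\Big).$$

Collecting these bounds, we find a constant $c>0$ such that w.h.p., for all $\tau\in\mathcal T$,
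$$G(\tau)-G(\tau_\star)\ge c|\tau-\tau_\star|d^2-O\Big(d\sqrt{T\log p}+dp^{3/2}+p\log p+\frac{p^3}T\Big).$$
The error term is $o(Td^2)$ by hypothesis, and the result follows. ∎

## References

[1] Y. Atchadé and L. Bybee. A scalable algorithm for Gaussian graphical models with change-points. arXiv:1707.04306, 2017.

[2] Y. Bai and A. Safikhani. A unified framework for change point detection in high-dimensional linear models. *Statistica Sinica*, 33, 2023.

[3] D. Donoho, I. Johnstone, J. Hoch and A. Stern. Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B*, 54, 1992.

[4] N. Dörnemann and H. Dette. Eigenvalue statistics for change-point detection in covariance matrices. arXiv:2409.15588, 2024.

[5] A. Kaul, H. Zhang, K. Tsampourakis and G. Michailidis. Inference on the change point for high dimensional dynamic graphical models. arXiv:2005.09711, 2020.

[6] R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov and T. Bendory. The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936, 2026.

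[7] W. Li, D. Wang and A. Rinaldo. Divide and conquer dynamic programming: an almost linear time change point detection methodology in high dimensions. *ICML*, 2023.

[8] H. Liu, C. Gao and R. Samworth. Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.*, 49, 2021.

[9] C. Qian, G. Wang, Z. Wang and C. Zou. Changepoint detection in complex models: cross-fitting is needed. arXiv:2411.07874, 2024.

[10] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[11] D. Wang, Y. Yu and A. Rinaldo. Optimal covariance change point localization in high dimensions. *Bernoulli*, 27, 2021.
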